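# Sharp Bounds for Drifting Games with Few Chips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Kohn found the limiting minimax loss of four drifting games. Their error is of order almost $T^{-1/6}$, and their number of chips $N$ must exceed a power of the number of rounds $T$. We prove bounds that hold for every $N$. When moves range over $[-1,1]$, the error is $O(1/N+1/T)$, so no relation between $N$ and $T$ is needed. When moves are $\pm1$, the minimax loss is within $O((\log T)/N)$ of a binomial tail, and the logarithm cannot be removed. The lower bounds rest on two new potentials for the adversary. One lets a few chips borrow distance at geometrically spaced prices. The other keeps a supply of chips that can be slowed down at little cost.

## 1 Introduction

This paper studies how many chips a drifting game needs in order to show its limiting behavior, and how quickly the limit is approached. Wang and Kohn [2022] obtained the limits from PDE-based potentials. We improve their error terms and remove their hypothesis that the number of chips grows polynomially with the horizon.

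A drifting game is specified by

1. a number of chips $N$ and a number of rounds $T$;
2. a set of moves $\mathcal Z\subset\mathbb R$ and a drift $\delta\ge0$;
3. a loss function $L$.

The chips start at $0$. In each round the *player* chooses a probability vector $\mathbf p$. The *adversary* then displaces the chips by some $\mathbf z\in\mathcal Z^N$ with $\mathbf p\cdot\mathbf z\ge\delta$. If the chips finish at $s_1,\dots,s_N$, the player pays $\frac1N\sum_iL(s_i)$. We write $\mathcal V_{N,T}$ for the minimax loss.

The four games of Wang and Kohn have $L(s)=\mathbf 1_{\{s\le-R\}}$ and the following parameters.

> **V1.** $\mathcal Z=\{\pm1\}$, $\delta=\sqrt{2\gamma/T}$, $R=0$.
>
> **V2.** $\mathcal Z=[-1,1]$, $\delta=\sqrt{2\gamma/T}$, $R=0$.
>
> **V3.** $\mathcal Z=\{\pm1\}$, $\delta=0$, $R=\sqrt{2\gamma T}$.
>
> **V4.** $\mathcal Z=[-1,1]$, $\delta=0$, $R=\sqrt{2\gamma T}$.

Here $\gamma>0$ is fixed. The first two games model boosting, and the last two arise in prediction with expert advice.

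Let us recall what is known. Schapire [2001] introduced drifting games as a common framework for boost-by-majority [Freund, 1995] and binomial weights [Cesa-Bianchi et al., 1996]. He bounded the loss by a one-chip dynamic program, and showed by a probabilistic argument that this bound is nearly attained for large $N$. Mukherjee and Schapire [2010] solved the program for V4 and gave a lower-bound argument based on balancing signs. Wang and Kohn [2022] combined these arguments with Taylor expansion. They proved that the loss tends to

$$Q=\frac1{\sqrt\pi}\int_{\sqrt\gamma}^\infty e^{-x^2}dx$$

in V1 and V3, and to $2Q$ in V2 and V4, provided $N$ grows fast enough. To our knowledge, all earlier proofs of these limits need $N\gg\sqrt T$.

Let $S_t$ be a sum of $t$ independent $\pm1$ variables of mean $\delta$. Our main result is the following.

**Theorem 1.** *For each $\gamma>0$ there is a constant $C$ such that the following holds for all $N\ge1$ and $T\ge\max(2,8\gamma)$.*

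*(a) In V2 and V4,*

$$|\mathcal V_{N,T}-2Q|\le C\Big(\frac1N+\frac1T\Big).$$

*(b) In V1 and V3,*

$$\Pr[S_T\le-R]-\frac{8\log_2T+2}{N}\ \le\ \mathcal V_{N,T}\ \le\ \Pr[S_T\le-R],$$

*and hence $|\mathcal V_{N,T}-Q|\le C\big(\frac{\log T}N+\frac1{\sqrt T}\big)$. If $N<\frac12\log_2(2\gamma T)$, then $\mathcal V_{N,T}=0$.*

The table compares this with the main theorem of Wang and Kohn, in which $0<\theta<2/3$.

| Game | Their number of chips | Their two-sided error | Error in Theorem 1, for all $N$ |
|---|---|---|---|
| V1 | order $T^{2+\theta/2}\log T$ | $T^{-\theta/4}$ | $T^{-1/2}+(\log T)/N$ |
| V3 | $T^{(2+\theta)/4}$ | $T^{-\theta/4}$ | $T^{-1/2}+(\log T)/N$ |
| V2, V4 | $T^{(2+\theta)/4}$ | $T^{-\theta/4}$ | $T^{-1}+N^{-1}$ |

In V1, V3 and V4, neither term of our error can be replaced by one of smaller order in a bound valid for all $N$ and $T$. In V2 we prove this for the term $1/N$. For V3 we also show that the constant $\frac12$ in part (b) is exact. The comparison with the random walk in part (b) extends to every nonincreasing loss with values in $[0,1]$, with no scaling assumption (Theorem 7).

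Several of our tools come from other work. Our rounding lemma is a standard argument in the style of Beck and Fiala [1981], Bárány and Grinberg [1981], and Deville and Tillé [2004]. Cooper and Ellis [2009] analyzed alternating moves along the sorted chips, for which the discrepancy on long intervals is $O(\sqrt T)$. We use the same kind of cancellation to control auxiliary quantities. The vanishing of the loss for small $N$ adapts the zonotope strategy for balancing games [Bárány, 1979; Bárány and Lim, 2025]. Steps that are shortened to land on the threshold appear in the solution of the one-chip problem with $\delta=0$ by Dzindzalieta [2013].

Section 2 explains the obstacle to using few chips. Sections 3 and 4 describe the potentials for binary and continuous moves. Appendices A and B prove Theorem 1, and Appendix C treats its sharpness.

## 2 The Main Ideas

### 2.1 Centered Coordinates and Lotteries

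Put $\zeta_i=z_i-\delta$, so that the adversary's constraint reads $\mathbf p\cdot\boldsymbol\zeta\ge0$. The *centered position* $x_i$ starts at

$$D=R+\delta T=\sqrt{2\gamma T}$$

and changes by $\zeta_i$ in each round. Chip $i$ incurs a loss exactly when it finishes with $x_i\le0$.

Each side has one basic device. Given numbers $a_i\ge0$, the player can enforce $\sum_ia_i\zeta_i\ge0$ by taking $\mathbf p$ proportional to $\mathbf a$. (If $\mathbf a=0$, any $\mathbf p$ will do.)

For the adversary, define a *lottery* to be a random vector $\boldsymbol\zeta$ of mean zero that takes finitely many values in $(\mathcal Z-\delta)^N$. For every $\mathbf p$ we have $\mathbb E[\mathbf p\cdot\boldsymbol\zeta]=0$, so some outcome is a legal move. The adversary can therefore enforce any inequality that holds for all outcomes of a lottery.

### 2.2 The Cost of Balancing

Consider a potential $\sum_if(x_i,t)$, where $f$ solves the heat equation and $t$ rounds remain. Its first-order increment is $\sum_if'(x_i,t)\zeta_i$. A greedy choice of signs makes this no larger than the largest slope, which has order $t^{-1/2}$. Summing over $t$, the adversary gives up about $\sqrt T$ chips. This is the source of the condition $N\gg\sqrt T$.

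A better choice of signs cannot help in general: the slopes might be equal and odd in number. We instead change the potential, so that a nearly perfect balance is always available.

### 2.3 Notation

Unlike Wang and Kohn, we let $t\ge0$ count the remaining rounds, and our potentials are sums over chips rather than averages. Primes denote spatial derivatives, bold letters denote vectors, and $\varphi$ is the standard normal density. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\gamma$. Under the hypotheses of Theorem 1 we have $\delta\le\frac12$.

## 3 Games V1 and V3

### 3.1 Additional Ideas for Binary Moves

Slopes of sizes $\eta,2\eta,4\eta,\dots$ would let the adversary cancel an imbalance one binary digit at a time. We create such slopes by bookkeeping.

The adversary may record a chip at a *nominal position* $y_i\le s_i$. The difference $s_i-y_i$ is the chip's *debt*. Each debtor occupies its own *slot*, and each slot charges a fixed price per unit of debt. The prices form a geometric sequence, and the slope of a debtor is the price of its slot.

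If an ordinary chip has a slope at least as large as the price of a vacant slot, it can take that slot without lowering the potential. When no such chip is left, the occupied slots supply all the scales below the largest slope. Only $O(\log T)$ slots are needed, and each costs at most one chip at the end.

### 3.2 Potentials

For nonincreasing $L:\mathbb Z\to[0,1]$, let

$$u_t(s)=\mathbb E\,L(s+S_t),\qquad a_t(s)=\tfrac12\big(u_{t-1}(s-1)-u_{t-1}(s+1)\big)\in[0,\tfrac12].$$

Then

$$u_{t-1}(s+z)=u_t(s)-a_t(s)(z-\delta)\qquad\text{for }z=\pm1.\tag{1}$$

The player uses the classical potential $\sum_iu_t(s_i)$. The adversary uses

$$\Psi_t=\sum_iu_t(y_i)-\sum_{i\text{ in a slot}}\sigma(i)\,(s_i-y_i),\tag{2}$$

where $\sigma(i)$ is the price of the slot held by chip $i$. Theorems 3, 4 and 7 in Appendix A give Theorem 1(b).

## 4 Games V2 and V4

### 4.1 Additional Ideas for Continuous Moves

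Now the adversary can freeze a chip at $x=0$. It can also cancel the first-order term exactly, by shortening the steps of a bounded number of chips. A shortened step gives up the curvature of the potential, which has order $1/t$. These costs still add up to a logarithm.

Near $x=0$, however, the slope is large and the curvature is small, so chips there can absorb the imbalance cheaply. For each future time $r$ we include a penalty of height $O(1/r)$ that anticipates a shortage of such chips. At time $r$ the penalty is removed. Either the chips are present, or the removal raises the potential enough to pay for an expensive step.

To reach the rate $1/T$, we also correct the fourth-order Taylor error and prevent chips from overshooting $0$.

### 4.2 Potentials

Write $\xi=x/\sqrt t$ for $x\ge0$, and define

$$U(x,t)=2\int_\xi^\infty\varphi,\qquad h=U''=\frac{2\xi\varphi(\xi)}t,\qquad \widetilde U=U-\frac t{12}U^{(4)}.$$

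The function $U$ is the potential of Wang and Kohn. It satisfies $\partial_tU=\frac12U''$ and $U(D,T)=2Q$.

Let $\tau\le T/2$ be a positive integer. For $\tau\le t\le2T$ put

$$\rho(t)=(\tau/t)^{1/10}+(t/T)^{1/10},\qquad w(\xi)=(1+\xi^2)^{-4},$$

$$W(x,t)=\frac{\rho(t)}t\,w(\xi)+c_0\,h(x,t)\int_\tau^t\rho(r)\frac{dr}r,$$

where $c_0$ is an absolute constant. The barrier $W$ has size $O(1/t)$ and absorbs the remaining Taylor errors.

The player uses $\widetilde U+BW$, with $B$ and $\tau$ constant. The adversary takes $\tau$ of order $\max(1,T/N)$, sets $f=\widetilde U-B\tau W$, and uses

$$\Lambda(\mathbf x,t)=\#\{i:x_i=0\}+\sum_{x_i>0}f(x_i,t)-A\sum_{\tau<r\le\min(t,T/2)}\frac{\psi(G_r(\mathbf x,t))}r.\tag{3}$$

Here $r$ runs over integers, $G_r$ forecasts the supply of chips near $0$ at time $r$, and $\psi$ is a smooth cutoff. These are defined in Appendix B, where Theorems 9 and 10 give Theorem 1(a).

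### 4.3 Application to Boosting

Identify a chip with a training example, and its move with the product of the label and the weak prediction. Boosting with a final unweighted vote is then V1 for binary weak hypotheses, and V2 for hypotheses with values in $[-1,1]$ [Wang and Kohn, 2022, Section 4.3]. Theorem 1 therefore has the following consequence.

**Theorem 2.** *Suppose there are $N$ examples and $T\ge\max(2,8\gamma)$ rounds, and each weak hypothesis has weighted correlation at least $\sqrt{2\gamma/T}$ with the labels. For $[-1,1]$-valued hypotheses, the minimax number of training mistakes is $2QN+O(1+N/T)$. For binary hypotheses, no booster using this vote improves the guarantee $N\Pr[S_T\le0]$ of boost-by-majority by more than $8\log_2T+2$ mistakes.*

## 5 Conclusions

With continuous moves, the PDE describes the game as soon as $N$ and $T$ are both large. With binary moves, $N\gg\log T$ is sufficient, and order $\log T$ is necessary. We have not determined whether the term $1/T$ is sharp in V2, or whether the constant $\frac12$ is exact in V1. The exact size of the finite-$N$ correction in the binary games, when $N$ is much larger than $\log T$, also remains open.

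## A Theorems and Proofs for V1 and V3

In this appendix $\mathcal Z=\{\pm1\}$, $0\le\delta<1$, and $L:\mathbb Z\to[0,1]$ is nonincreasing. We begin with the upper bounds. The first is due to Freund and Schapire, in the works cited in the Introduction.

**Theorem 3.** $\mathcal V_{N,T}\le u_T(0)$.

*Proof.* The player takes $p_i$ proportional to $a_t(s_i)$. By (1), the sum $\sum_iu_t(s_i)$ never increases during play. ∎

**Theorem 4.** *If $L=\mathbf 1_{\{s\le-R\}}$ and $2^N<R+\delta T$, then $\mathcal V_{N,T}=0$.*

*Proof.* Let $\mathbf v$ range over the $2^N$ centered moves. Let $\mathcal K$ be the set of vectors $\mathbf y$ such that $\mathbf y\ge\sum_{\mathbf v}\lambda_{\mathbf v}\mathbf v$ coordinatewise for some $\lambda_{\mathbf v}\in[0,1]$. We show that the player can keep the sum $\mathbf y$ of the past centered moves in $\mathcal K$. Initially $\mathbf y=0\in\mathcal K$.

Given $\mathbf y\in\mathcal K$, choose such coefficients with $\sum\lambda_{\mathbf v}$ minimal, and let $\mathcal B=\{\mathbf v:\lambda_{\mathbf v}>0\}$. No convex combination of $\mathcal B$ is coordinatewise nonnegative. Otherwise we could subtract a small multiple of its coefficients from $\lambda$, contradicting minimality.

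By the minimax theorem, some probability vector $\mathbf p$ has $\mathbf p\cdot\mathbf v<0$ for all $\mathbf v\in\mathcal B$. Every legal reply $\mathbf v$ to this $\mathbf p$ has $\lambda_{\mathbf v}=0$, so $\mathbf y+\mathbf v\in\mathcal K$.

All coordinates in $\mathcal K$ are at least $-2^{N-1}(1+\delta)\ge-2^N$. Hence every chip ends with $x_i\ge R+\delta T-2^N>0$. ∎

The lower bound needs two lemmas. Call a coordinate *fractional* if it lies in $(0,1)$.

**Lemma 5.** *Let $\mathbf q\in[0,1]^n$ and $\mathbf a\in\mathbb R^n$. There is a finitely valued random vector $\mathbf b\in[0,1]^n$ with $\mathbb E\mathbf b=\mathbf q$ and $\mathbf a\cdot(\mathbf b-\mathbf q)=0$. It can be chosen so that all outcomes satisfy (i), or so that all satisfy (ii):*

*(i) at most one coordinate is fractional;*

*(ii) at most two coordinates are fractional, and $|\sum_{i\le k}(b_i-q_i)|\le2$ for every $k$.*

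*Proof.* For (ii), start at $\mathbf b=\mathbf q$. While three or more coordinates are fractional, choose $\mathbf v\ne0$ supported on the first three of them, with $\mathbf a\cdot\mathbf v=\sum_iv_i=0$. The line $\mathbf b+\mathbb R\mathbf v$ meets the cube in a segment. Move to one of its endpoints, with probabilities that preserve the mean. Each step reduces the number of fractional coordinates.

The sum of the first $k$ coordinates is unchanged as long as three of them are fractional. After that, at most two of them can change, each by a net amount of at most $1$.

For (i), use two fractional coordinates at a time and require only $\mathbf a\cdot\mathbf v=0$. ∎

Set $\mu=1$ if $\delta=0$, and $\mu=\lceil4/(1-\delta)\rceil$ otherwise.

**Lemma 6.** *Let $\eta>0$. Suppose the chips have weights $c_i$ and are divided into levels $0,\dots,j$. For $l<j$, level $l$ consists of $\mu$ chips of weight $2^l\eta$. Level $j$ consists of any number of chips with weights in $[0,2^j\eta]$. Then there is a lottery whose outcomes all satisfy $|\mathbf c\cdot\boldsymbol\zeta|\le2\eta$.*

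*Proof.* Suppose first that $\delta=0$. Go through the levels in decreasing order, giving each chip a sign opposite to that of the running sum. After level $l$, the sum has absolute value at most $2^l\eta$. The lottery is the resulting sign vector or its negative, with equal probabilities.

For $\delta>0$, start with $b_i=(1+\delta)/2$ for all $i$, and process the levels $l=j,\dots,0$. Apply Lemma 5(i) to level $l$ with weights $c_i$. Then round its fractional coordinate, if any, to $0$ or $1$ without changing the mean. This changes $\mathbf c\cdot\mathbf b$ by an amount $X$ of conditional mean zero, with $|X|\le2^l\eta$.

If $l\ge1$, restore $\mathbf c\cdot\mathbf b$ by subtracting $X/(\mu2^{l-1}\eta)$ from each coordinate of level $l-1$. These coordinates have not been touched before, and they move by at most $2/\mu\le(1-\delta)/2$. They therefore stay in $[0,1]$.

At the end $\mathbf b\in\{0,1\}^N$, all means have been preserved, and $\mathbf c\cdot\mathbf b$ has changed by at most $\eta$. Take $z_i=2b_i-1$. ∎

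We now prove the lower bound.

**Theorem 7.** *For all $N,T\ge1$,*

$$\mathcal V_{N,T}\ge u_T(0)-\frac{\mu\log_2T+2}N.$$

*Proof.* Choose $\eta>0$ and an integer $J\ge0$ such that $a_t(s)<2^J\eta$ for all $s,t$. Create $\mu$ slots at each of the prices $\eta,2\eta,\dots,2^{J-1}\eta$, and list them in order of price.

Between rounds, every debt $s_i-y_i$ is a nonnegative even integer. The chips with positive debt hold distinct slots, and no other chip holds a slot. With $t$ rounds left, the adversary proceeds as follows.

*Filling the slots.* Move the debtors to the first slots of the list, preserving their order. This does not decrease $\Psi_t$. Then, while some chip without a slot has $a_t(s_i)$ at least the price of the first vacant slot, give it that slot. Its debt is zero, so $\Psi_t$ is unchanged.

*Moving the chips.* Suppose $k$ slots are now held, and let $j=\lfloor k/\mu\rfloor$. Put $c_i=\sigma(i)$ for holders and $c_i=a_t(s_i)$ for the other chips. All slots with price below $2^j\eta$ are held. Every remaining weight is at most $2^j\eta$, by the stopping rule if $k<\mu J$ and by the choice of $J$ otherwise. Lemma 6 thus provides a legal move with $\sum_ic_i(z_i-\delta)\le2\eta$. The adversary plays it.

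*Updating the nominal positions.* A chip without a slot keeps $y_i=s_i$. By (1), its term in (2) changes by $-c_i(z_i-\delta)$.

For a holder, replace $y_i$ by $y_i+\epsilon_i$, where $\epsilon_i=-1$ if $a_t(y_i)\ge c_i$ and $\epsilon_i=1$ otherwise. By (1), its contribution to (2) changes by

$$\big(c_i-a_t(y_i)\big)(\epsilon_i-\delta)-c_i(z_i-\delta)\ \ge\ -c_i(z_i-\delta).$$

Debts stay even. They also stay nonnegative, since an old debt is at least $2$ and a new holder has $\epsilon_i=-1$. Holders whose debt is now zero give up their slots.

We conclude that $\Psi_{t-1}\ge\Psi_t-2\eta$. At the end, $s_i\ne y_i$ for at most $\mu J$ chips. Therefore, from any initial assignment of debts and slots obeying the rules above,

$$\sum_iL(s_i)\ \ge\ \Psi_0-\mu J\ \ge\ \Psi_T-2\eta T-\mu J.\tag{4}$$

To finish, start without debts, so that $\Psi_T=Nu_T(0)$. Take $\eta=1/T$ and $J=\lfloor\log_2T\rfloor$, for which $2^J\eta>\frac12$. ∎

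If $\delta\le\frac12$, then $\mu\le8$. The Berry–Esseen theorem gives $\Pr[S_T\le-R]=Q+O(T^{-1/2})$. Together with Theorems 3 and 4, this proves Theorem 1(b).

## B Theorems and Proofs for V2 and V4

For $x>0$ define

$$x^+=x+1-\delta,\qquad x^-=\max(x-1-\delta,0),\qquad q(x)=\frac{x-x^-}{x^+-x^-}.$$

We always have $q(x)\le\frac34$, and $q(x)=\frac{1+\delta}2$ when $x\ge1+\delta$. The mean increment of a function $F$ under this step is

$$\mathcal DF(x,t)=q(x)F(x^+,t-1)+(1-q(x))F(x^-,t-1)-F(x,t).$$

We first collect the Taylor estimates, abbreviating $\rho=\rho(t)$ and $w=w(x/\sqrt t)$.

**Lemma 8.** *There are constants $c_0$ and $\tau_0$ such that, for $\tau\ge\tau_0$ and $\tau+1\le t\le2T$:*

*(a) if $x\ge1+\delta$, then $|\mathcal D\widetilde U|\le C\rho t^{-2}w$ and $\mathcal DW\le-\frac12\rho t^{-2}w$;*

*(b) if $0<x\le1+\delta$, then $|\mathcal D\widetilde U|\le Ct^{-3/2}$ and $|\mathcal DW|\le Ct^{-2}$.*

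*Moreover, $|\mathcal Dh|\le Ct^{-5/2}w$ for all $x>0$ and $2\le t\le2T$.*

*Proof.* Say that $F$ has *order $\alpha$* if

$$|\partial_x^j\partial_t^kF|\le C_{j,k}\,t^{-\alpha-j/2-k}\,w\qquad\text{for all }j,k\ge0\text{ and }x\ge0.$$

Then $U$ has order $0$, and $h$ and $tU^{(4)}$ have order $1$. So does $W$, uniformly in $\tau$ and $T$, because $\rho\le3$ and $\int_\tau^{2T}\rho(r)\,dr/r\le21$. One step changes $t$ and $w$ by bounded factors. We shall also use

$$\delta^2\le4\gamma/t,\qquad \delta\sqrt t\le C\rho,\qquad \sqrt{\tau/t}\le\rho.\tag{5}$$

Let $x\ge1+\delta$. The first four moments of the step are $0$, $1-\delta^2$, $O(\delta)$ and $1+O(\delta)$. For $F$ of order $1$, Taylor's theorem gives

$$\mathcal DF=\tfrac12F''-\partial_tF+O(t^{-5/2}w).\tag{6}$$

This proves the bound on $\mathcal Dh$ in this range.

For $U$, keep all terms $\partial_x^j\partial_t^kU$ with $j+2k\le4$. By the heat equation,

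$$\mathcal DU=\big(\tfrac1{24}-\tfrac14+\tfrac18\big)U^{(4)}+O\big((\delta t^{-3/2}+t^{-5/2})w\big).$$

The coefficient is $-\frac1{12}$. By (6), $\mathcal D(tU^{(4)})=-U^{(4)}+O(t^{-5/2}w)$. The fourth derivatives therefore cancel in $\mathcal D\widetilde U$, and (5) gives the first bound in (a).

For $W$, use $|t\rho'|\le\rho/10$ and the identity

$$-\tfrac12(\xi w'+w'')=w\Big(4-\frac{40\xi^2}{(1+\xi^2)^2}\Big).$$

They yield

$$\partial_tW-\tfrac12W''\ge\frac\rho{t^2}\Big[w\Big(2-\frac{40\xi^2}{(1+\xi^2)^2}\Big)+2c_0\,\xi\varphi(\xi)\Big].$$

The bracket is at least $w$ when $\xi\notin[\frac17,7]$. For large $c_0$ it is at least $w$ on this interval too. By (5), the error in (6) is at most $C\tau^{-1/2}\rho t^{-2}w$. This proves (a) when $\tau_0$ is large.

Finally let $x\le1+\delta$. The step has mean zero, so $|\mathcal DF|\le C\sup(|F''|+|\partial_tF|)$, with the supremum over $[0,2]\times[t-1,t]$. Both $U''$ and $h''$ vanish at $x=0$. The supremum is thus $O(t^{-3/2})$ for $U$ and $O(t^{-5/2})$ for $h$. It is $O(t^{-2})$ for any function of order $1$. ∎

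Next comes the upper bound.

**Theorem 9.** *In V2 and V4, $\mathcal V_{N,T}\le2Q+C/T$.*

*Proof.* Let $F=\widetilde U+BW$. By Lemma 8, we can fix $B\ge1$ so that $\mathcal DF\le0$ for $x\ge1+\delta$. We take $\tau$ to be a large constant. We may assume $T\ge2\tau$ and $D\ge1$, since bounded $T$ is covered by enlarging $C$.

*Shape of the potential.* We claim that $F(\cdot,t)$ is convex on $[1,\infty)$. Since $U^{(4)}=h\,(\xi^2-3)/t$ and $U^{(6)}=h\,(\xi^4-10\xi^2+15)/t^2$,

$$F''\ge h\Big(1-\frac{C(1+\xi^4)}t\Big)+\frac{B\rho}{t^2}\cdot\frac{72\xi^2-8}{(1+\xi^2)^6}.$$

There are three ranges.

- If $x\ge1$ and $\xi\le1$, the first term is at least $ct^{-3/2}$ and the second is at least $-Ct^{-2}$.
- If $1\le\xi\le t^{1/8}$, both terms are positive.
- If $\xi\ge t^{1/8}$, the second term is at least $ct^{-3}\xi^{-10}\ge c\xi^{-34}$, and the first is at least $-C\xi^5\varphi(\xi)$.

The claim follows for large $\tau$. As $F\to0$ when $x\to\infty$, it is also nonnegative and nonincreasing on $[1,\infty)$.

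On $[0,7]$ we have $F(y,t)=1+B\rho/t+F'(0,t)y+O(t^{-3/2})$. Hence, for $1\le x<3$ and $6\le y\le7$,

$$1-\frac yx\big(1-F(x,t)\big)-F(y,t)=\frac{B\rho}t\Big(\frac yx-1\Big)+O(t^{-3/2})\ge0.\tag{7}$$

The inequality holds for large $\tau$, because $\rho/t\ge\sqrt\tau\,t^{-3/2}$.

*The strategy.* Give each chip a private clock, initially $T+\tau$, and an account $Y$, initially $F(D,T+\tau)$. In each round the chip names a stake $a\ge0$, and its account changes by $-a\zeta$. The player chooses $\mathbf p$ proportional to the stakes, so the sum of the accounts never increases.

Call a chip *regular* if its position $x$ and clock $t$ satisfy $x\ge1$ and $Y\ge F(x,t)$. All chips start regular. A regular chip acts as follows.

1. If $F(x,t)\ge1$, it stakes $0$ from then on.
2. Otherwise, if $x\ge3$, it stakes $\frac12\big(F(x^-,t-1)-F(x^+,t-1)\big)$ and lowers its clock by one. Convexity and $\mathcal DF\le0$ give $F(x+\zeta,t-1)\le F(x,t)-a\zeta$, so it remains regular.
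3. Otherwise, it stops its clock and keeps the stake $a=(1-F(x,t))/x$ until its position $y$ leaves $(0,6)$. During this period $Y\ge1-ay$, which is nonnegative for $y\le6$ by (7). If it leaves with $y\le0$, then $Y\ge1$, and it stakes $0$ from then on. If it leaves with $y\ge6$, then $y\le7$, and (7) shows that it is regular again.

No clock falls below $\tau$. At the end every account is nonnegative, and every chip with position at most $0$ has $Y\ge1$. The loss is therefore at most $F(D,T+\tau)=2Q+O(1/T)$. ∎

We turn to the lower bound.

**Theorem 10.** *In V2 and V4, $\mathcal V_{N,T}\ge2Q-C(1/N+1/T)$.*

*Proof.* Let $\tau=\lceil K\max(1,T/N)\rceil$. The constants below are chosen in the order $B,C_1,\kappa,A,K,M,\nu_0$, and we require $K\ge\max(A,C_1,\tau_0,2/\kappa)$. If $\tau>T/2$, the theorem holds by enlarging $C$, so assume $\tau\le T/2$. Write $\nu=t/\tau$.

The adversary keeps all positions nonnegative and plays $\zeta_i=0$ for chips at $0$. In the last $\tau$ rounds it plays $\boldsymbol\zeta=0$. We show that until then it can keep the total decrease of the potential (3) bounded by a constant.

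*Step 1: the one-chip potential.* Recall that $f=\widetilde U-B\tau W$. We have $\tau W(x,\tau)\ge w$ and $|\widetilde U|\le Cw$. So for a large constant $B\ge1$,

$$f(x,\tau)\le0\qquad\text{for all }x\ge0.\tag{8}$$

Define $\hat f=f+C_1t^{-1}\nu^{-1/2}\mathbf 1_{\{x=0\}}$. If $B$ and then $C_1$ are large,

$$\mathcal D\hat f(x,t)\ge\tau\rho t^{-2}w\ge t^{-1}\nu^{-11/10}w\qquad\text{for }x>0,\ \tau+1\le t\le T.\tag{9}$$

For $x>1+\delta$ this follows from Lemma 8(a). For smaller $x$, Lemma 8(b) shows that $|\mathcal Df|$ is $O(t^{-1}\nu^{-1/2})$, as is $\tau\rho t^{-2}$. The added term contributes at least $\frac14C_1t^{-1}\nu^{-1/2}$, because $x^-=0$.

Since $f(0,t)=1-B\tau\rho/t$ and $\tau\ge C_1$, (5) gives $\hat f(0,t)\le1$. Thus $\hat f$ never exceeds a chip's contribution to the first two terms of (3), and equals it when $x>0$.

*Step 2: the forecasts.* Let $\ell_r=r^{9/10}\tau^{1/10}$. For $\tau<r\le T/2$ and $r\le t\le T$, define

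$$g_r(x,t)=h(x,t-r+\ell_r)-\kappa\,h(x,t-r+\kappa\ell_r)-\kappa\,h(x,t-r+2\ell_r),$$

$$G_r(\mathbf x,t)=\frac TN\sum_ig_r(x_i,t).$$

Chips at $0$ contribute nothing to $G_r$.

At $t=T$ the three time arguments lie in $[T/2,2T]$, where $c\le T\,h(D,\cdot)\le C$. Fix $\kappa\in(0,\frac19]$ so small that every $G_r$ is initially at least $2\kappa$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\kappa]$ and to $0$ on $[2\kappa,\infty)$. All penalties then vanish initially, so

$$\Lambda(D\mathbf 1,T)=Nf(D,T)\ge N(2Q-C\tau/T).\tag{10}$$

Now take $t=r$. Then $g_r\le C/\ell_r$. For $0<x\le2$, the ratio of the second term of $g_r$ to the first has size at least $\kappa^{-1/2}e^{-2/(\kappa\ell_r)}\ge1$. The ratio of the third term to the first has size $\kappa2^{-3/2}e^{x^2/(4\ell_r)}$. Hence $g_r(x,r)$ is positive only if $2<x\le C\sqrt{\ell_r}$. Since $N/T\ge1/\tau$, we obtain, for $\tau<t\le T/2$,

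$$G_t(\mathbf x,t)>\kappa\ \Longrightarrow\ \text{at least }c\nu^{9/10}\text{ chips have }2<x_i\le C\sqrt t\,\nu^{-1/20}.\tag{11}$$

*Step 3: linearizing the penalties.* Fix a round $\tau<t\le T$ and put $\ell=\ell_t=t\nu^{-1/10}$. From now on $r$ ranges over $\tau<r\le\min(t-1,T/2)$.

The map $r\mapsto\ell_r$ is $1$-Lipschitz on $[\tau,\infty)$. So at times $t$ and $t-1$, all time arguments in $g_r$ lie in $[\kappa\ell/2,2t]$. By Lemma 8 and the derivative bounds for $h$,

$$|\mathcal Dg_r|\le C\ell^{-5/2}w,\qquad \|g_r'\|_\infty+\|g_r''\|_{L^1}\le C\ell^{-3/2},\qquad\|g_r''\|_\infty\le C\ell^{-2},\tag{12}$$

where the norms are taken at time $t-1$. Put

$$\Omega=\frac{AT}N\sum_r\frac1r\le\frac AK\,\tau\log\nu.$$

Then

$$\Omega\,\ell^{-\alpha}\le C\frac AK\,t^{1-\alpha}\nu^{-3/5}\qquad\text{for }0\le\alpha\le3.\tag{13}$$

Define the linearized one-chip potential

$$\chi(y)=\hat f(y,t-1)-\frac{AT}N\sum_r\frac{\psi'(G_r(\mathbf x,t))}r\,g_r(y,t-1).$$

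By (12), (13) and $K\ge A$, on $y>0$ we have

$$|\chi'-U'(\cdot,t-1)|\le Ct^{-1/2}\nu^{-1/2},\qquad|\chi''-h(\cdot,t-1)|\le Ct^{-1}\nu^{-1/2}.\tag{14}$$

The jump of $\chi$ at $0$ is at most $Ct^{-1}\nu^{-1/2}$. None of these constants depends on $A$ or $K$.

List the chips with $x_i>0$ in increasing order of position, and let $q_i=q(x_i)$. Given $b_i\in[0,1]$, move chip $i$ to

$$\tilde x_i=b_ix_i^++(1-b_i)x_i^-.$$

A finitely valued random $\mathbf b$ with mean $\mathbf q$ defines a lottery in this way. For a function $F$, evaluated at time $t-1$, write

$$\Delta_iF=F(x_i^+)-F(x_i^-),\qquad e_i(F)=F(\tilde x_i)-b_iF(x_i^+)-(1-b_i)F(x_i^-).$$

Then

$$F(\tilde x_i,t-1)-F(x_i,t)=\mathcal DF(x_i,t)+(b_i-q_i)\Delta_iF+e_i(F).\tag{15}$$

The interpolation error $e_i$ vanishes unless $b_i$ is fractional. From (14) and the bound on the jump,

$$|e_i(\chi)|\le\frac Ct\Big(\min\big(1,x_i/\sqrt t\big)+\nu^{-1/2}\Big)\le\frac{C_2}t,\qquad|\Delta_i\chi|\le\frac{C_3}{\sqrt t}.\tag{16}$$

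Set $A=2C_2$ and $M=\lceil16C_3\rceil$.

*Step 4: the lottery.* Let $a_i=\Delta_i\chi$. Call the round *good* if $\nu_0\tau\le t\le T/2$ and $G_t(\mathbf x,t)>\kappa$. If it is not good, take $\mathbf b$ from Lemma 5(ii).

In a good round, choose a set $H$ of $M$ chips from those in (11). If $\nu_0$ is large, there are enough of them, and they satisfy $0<x_i^-<x_i^+\le\sqrt{t-1}$. By (14) they then have $a_i\le-\frac12t^{-1/2}$.

Apply Lemma 5(ii) to the chips outside $H$. Round the at most two fractional coordinates to $0$ or $1$, preserving their means. The imbalance $X=\sum_{i\notin H}a_i(b_i-q_i)$ has mean zero, and $|X|\le2C_3t^{-1/2}$. For $i\in H$ set

$$b_i=q_i-\frac X{\sum_{j\in H}a_j}.$$

Then $|b_i-q_i|\le\frac14$, so $b_i\in[0,1]$.

In both cases $\mathbb E\mathbf b=\mathbf q$, and every outcome satisfies

$$\sum_i(b_i-q_i)\Delta_i\chi=0,\qquad\max_k\Big|\sum_{i\le k}(b_i-q_i)\Big|\le M+4.\tag{17}$$

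In a good round only the coordinates in $H$ can be fractional. In any other round at most two are. The adversary plays a legal outcome.

*Step 5: the increment.* By (15),

$$G_r(\tilde{\mathbf x},t-1)-G_r(\mathbf x,t)=\frac TN(d_r+m_r),$$

where

$$d_r=\sum_i\mathcal Dg_r(x_i,t),\qquad m_r=\sum_i\big[(b_i-q_i)\Delta_ig_r+e_i(g_r)\big].$$

By (12), the function $x\mapsto g_r(x^+,t-1)-g_r(x^-,t-1)$ has supremum norm and total variation $O(\ell^{-3/2})$. Summation by parts and (17) bound the first part of $m_r$ by $C\ell^{-3/2}$. The second part has boundedly many nonzero terms, each $O(\ell^{-2})$. So $|m_r|\le C\ell^{-3/2}$.

Since $\psi'$ and $\psi''$ are bounded, the increment of $\psi(G_r)$ is at most

$$\psi'(G_r(\mathbf x,t))\,\frac TNm_r+C\frac TN|d_r|+C\Big(\frac TN\Big)^2\ell^{-3}.$$

If $t\le T/2$, the penalty with index $t$ leaves the sum in (3). This adds $\Pi_t=A\psi(G_t(\mathbf x,t))/t$ to the potential. Put $\Pi_t=0$ otherwise. Applying (15) to $\hat f$ and using the first identity in (17), we get

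$$\Lambda(\tilde{\mathbf x},t-1)-\Lambda(\mathbf x,t)\ge\Pi_t+\sum_ie_i(\chi)+\sum_i\Big[\mathcal D\hat f(x_i,t)-C\Omega\ell^{-5/2}w\big(x_i/\sqrt t\big)\Big]-C\frac TN\Omega\ell^{-3}.$$

By (13) and $t\ge\nu$, we have $\Omega\ell^{-5/2}\le C\frac AKt^{-1}\nu^{-11/10}$. So (9) makes each bracket nonnegative once $K$ is large. By (13) and $T/N\le\tau$, the last term is $O(1/(t\nu))$. Therefore

$$\Lambda(\tilde{\mathbf x},t-1)-\Lambda(\mathbf x,t)\ge\Pi_t+\sum_ie_i(\chi)-\frac C{t\nu}.\tag{18}$$

*Step 6: summation.* Every round falls into one of three cases.

- If the round is good, (11) and (16) bound the right side of (18) below by $-Ct^{-1}\nu^{-1/20}$.
- If $t\le T/2$ and $G_t\le\kappa$, then $\Pi_t=2C_2/t$. This pays for the two interpolation errors and leaves $-C/(t\nu)$.
- If $t>T/2$ or $t<\nu_0\tau$, the right side is at least $-C/t$.

We have $\sum_{t>\tau}t^{-1}(\tau/t)^{1/20}\le20$. The sum of $1/t$ over the rounds in the third case is at most $2+\log\nu_0$. Thus $\Lambda$ decreases by at most a constant in total.

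By (8), the potential at time $\tau$ is at most the number of chips at $0$. By (10), this number is at least $N(2Q-C\tau/T)-C$. These chips stay at $0$ until the end, and $\tau/T\le C(1/N+1/T)$. ∎

## C Sharpness of the Bounds

### C.1 Dependence on $N$

In all four games $N\mathcal V_{N,T}$ is an integer. Of any two consecutive values of $N$, at least one has $2QN$ at distance at least $\frac12\min(2Q,1-2Q)$ from the integers. For that $N$ and every $T$, the error in V2 and V4 is at least $c/N$.

In V1 and V3, let $N$ be the largest integer below $\frac12\log_2(2\gamma T)$. By Theorem 4 the error is then $Q$. So $\log T$ cannot be replaced by $o(\log T)$ in Theorem 1(b).

For V3 the transition can be located exactly.

**Theorem 11.** *In V3, for $2\le N\le\sqrt T$,*

$$\mathcal V_{N,T}\ge Q\Big(1-\frac{\log_2T}{2N}\Big)-C\frac{\log N}N.$$

*Consequently, if $T\to\infty$ and $N/\log_2T\to\alpha$, the loss is eventually zero when $\alpha<\frac12$ and is eventually bounded away from zero when $\alpha>\frac12$.*

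*Proof.* Replace the loss by the smaller function

$$L(s)=\min\big(1,\ N\max(-R-s,0)/\sqrt T\big).$$

Then $a_t\le N/\sqrt T$, and the Berry–Esseen theorem gives $u_T(0)\ge Q-C/N$. We apply (4) with $\mu=1$, $\eta=1/T$ and $J=\lfloor\log_2(N\sqrt T)\rfloor+1$.

Let $k=\lfloor\frac12\log_2T\rfloor$. We may assume $N\ge k$, since otherwise the bound is negative. For $1\le i\le k$, start chip $i$ in the slot of price $2^{k-i}/T\le2^{-i}/\sqrt T$, with nominal position

$$y_i=-2\big\lceil(R+2^{i/2}\sqrt T)/2\big\rceil.$$

Its debt costs at most $C2^{-i/2}$. Chebyshev's inequality gives $u_T(y_i)\ge1-4\cdot2^{-i}$. The other chips start without debt, so $\Psi_T\ge(N-k)Q+k-C$.

Since $J-k\le\log_2N+2$, inequality (4) gives the stated bound. The last assertion follows from this bound and Theorem 4. ∎

### C.2 Dependence on $T$

The following examples show that the terms in $T$ persist when $N$ is very large. Assume $N\ge T^3$.

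*V4.* Take $\gamma=\frac12$ and $T=R^2$ with $R$ an integer. Let $v_t(x)$ be the probability that a simple random walk from $x$ reaches $0$ within $t$ steps. The adversary freezes chips at $0$ and gives the others greedily balanced signs, as in Lemma 6. Then $\sum_iv_t(x_i)$ falls by at most $1$ per round, so $\mathcal V_{N,T}\ge v_T(R)-T/N$.

By parity and reflection, $v_T(R)=v_{T+1}(R)=2\Pr[S_{T+1}<-R]$. When $n-R$ is odd and $\xi=R/\sqrt n$ is bounded, the lattice Edgeworth expansion [Esseen, 1945] reads

$$\Pr[S_n<-R]=\int_\xi^\infty\varphi-\frac{(\xi^3-\xi)\varphi(\xi)}{12n}+o(1/n).$$

For $n=T+1$ we have $\xi=1-\frac1{2T}+O(T^{-2})$. Hence $v_T(R)=2Q+(\varphi(1)+o(1))/T$, and the error has order $1/T$.

*V3.* With the same parameters, reflection gives

$$\Pr[S_T\le-R]=\tfrac12v_T(R)+\tfrac12\Pr[S_T=-R]=Q+\frac{\varphi(1)+o(1)}{\sqrt T}.$$

By Theorem 1(b), the error has order $T^{-1/2}$.

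*V1.* Take any $\gamma>0$ and $T=2k+2$. Differentiating the binomial tail in $\delta$, and then using Stirling's formula, gives

$$\Pr[S_{T-1}<0]=\frac12-\frac{2k+1}{2\cdot4^k}\binom{2k}k\int_0^\delta(1-y^2)^k\,dy=Q+O(1/T).$$

The probability $\Pr[S_T\le0]$ exceeds this by $\frac{1-\delta}2\Pr[S_{T-1}=1]\ge cT^{-1/2}$. By Theorem 1(b), the error again has order $T^{-1/2}$.
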